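# The Number of Linear Evaluations Needed to Find an Eigenvalue Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods of Brown and Brent solve $n$ linear equations with about $n^2/2$ component evaluations, leaving half of the matrix undetermined. We find how far this economy can be carried for the nonlinear system $A\mathbf x=\lambda\mathbf x$. Arithmetic is exact, and only evaluations are counted. The characteristic polynomial of any real $n\times n$ matrix can be obtained from $n^2-\lfloor (n-1)^2/4\rfloor$ adaptively chosen numbers $\mathbf u^TA\mathbf v$. For $n\ge5$, no method finds even one eigenvalue exactly with fewer, even if it may evaluate arbitrary linear functionals and $A$ is confined to a small ball. If the eigenvectors of $p\le n-2$ simple real eigenvalues are also wanted, the exact count for $n\ge 5$ is $n^2-\lfloor(n-1-p)^2/4\rfloor$. Below these counts the attainable order of convergence is finite. For $n\ge5$ we also show that nothing can be saved with component evaluations alone, or for real symmetric matrices.

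## 1. Introduction

One iteration of the method $T_k$ of Brent (1973), which is related to that of Brown (1969), has order at least $k+1$ and uses $\frac12n(n+2k+1)$ evaluations of components of a system of $n$ equations. The count is low because the method triangularizes the Jacobian without ever finding the strict lower triangle of the result. For linear equations the method is exact, and Rabin (1972) showed that about $n^2/2$ evaluations are necessary.

Brent ends his paper by predicting that the efficiency of eigenvalue iterations can also be raised. Here we ask how far such an improvement can go when work is measured in evaluations. The equations, apart from a normalization of $\mathbf x$, are

$$\mathbf f(\mathbf x,\lambda)=A\mathbf x-\lambda\mathbf x=\mathbf 0, \tag{1}$$

where $A$ is an unknown real $n\times n$ matrix. Two iterations of $T_k$ already cost more than reading $A$, which gives infinite order. Thus the limit of improvement is the least amount of work for which the order is infinite.

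A *component evaluation* of (1) yields a number $\mathbf e_j^TA\mathbf x$. A *bilinear evaluation* yields $\mathbf u^TA\mathbf x$, which amounts to a component of $\mathbf f$ in rotated coordinates. A *linear evaluation* yields $\langle L,A\rangle=\operatorname{tr}(L^TA)$ for an arbitrary real matrix $L$. A *method* chooses each evaluation, and its final answer, as a function of the values already obtained. These functions need not be continuous. All other operations are exact and free, including finding the zeros of a known polynomial.

Fix $0\le p\le n-2$, a real matrix $A_0$, and $\max(p,1)$ simple real eigenvalues of $A_0$. Let $\Omega_\varepsilon$ be the open ball of radius $\varepsilon$ about $A_0$ in the Frobenius norm. We always take $\varepsilon$ so small that these eigenvalues and their unit eigenvectors continue to analytic functions $\lambda_i(A)$ and $\mathbf x_i(A)$ on $\Omega_\varepsilon$. The problem is to find

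$$\Phi_p(A)=(\lambda_1(A),\mathbf x_1(A),\dots,\mathbf x_p(A)),$$

given $A_0$, $\varepsilon$ and the fact that $A\in\Omega_\varepsilon$. Thus $p=0$ asks for an eigenvalue and $p=1$ for a solution of (1). A method is *exact* if it is correct throughout $\Omega_\varepsilon$. It has *order* at least $\rho$ if its worst error is $O(\varepsilon^\rho)$ as $\varepsilon\to0$.

Our main result is that, for $n\ge5$, the least number of linear evaluations in an exact method is

$$W(n,p)=n^2-\left\lfloor\frac{(n-1-p)^2}{4}\right\rfloor. \tag{2}$$

Bilinear evaluations attain this number. For fixed $p$, therefore, about a quarter of the matrix may be left undetermined, and no more. Also, one eigenvalue costs as much as the whole spectrum.

The nearest earlier lower bounds concern products $A\mathbf x$. In the worst case $n$ products are needed for the largest eigenvalue of a symmetric matrix (Traub, Wasilkowski and Woźniakowski (1988, Chap. 5)), and Braverman, Hazan, Simchowitz and Woodworth (2020) obtained a comparable bound for randomized methods. Such results do not settle the count when the numbers are paid for singly. Rashtchian, Woodruff and Zhu (2020) studied bilinear evaluations and gave bounds, up to constant or logarithmic factors, for ranks, norms and other quantities. We know of no earlier determination of (2), or of its leading constant $3/4$.

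A related algebraic result is the theorem of Gerstenhaber (1958) that a linear space of nilpotent matrices has dimension at most $\frac12n(n-1)$; see de Seguins Pazzis (2013) for extensions. It implies that the whole spectrum requires at least $\frac12n(n+1)$ evaluations. The triangular matrices with a given diagonal show that constancy of the spectrum alone implies no more. Our proof shows that a method cannot in general find so large a family of matrices with a common spectrum.

In § 2 we observe that a classical method attains order $2^k$ with slightly fewer evaluations than $T_k$ uses. In § 3 we give methods which attain (2). The lower bounds are proved in § 4, the counts are compared in § 5, and some open questions are mentioned in § 6.

## 2. An illustration: Hyman's method

Write $\chi(z)=\det(zI-A)$, and let $\chi_0$ be the corresponding polynomial for $A_0$. In this section only, suppose that $A_0$ has a cyclic unit vector $\mathbf q_1$. This is true, for example, if its eigenvalues are distinct.

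For $j=1,\dots,n-1$, find the projection of $A\mathbf q_j$ on the orthogonal complement of $\mathbf q_1,\dots,\mathbf q_j$. This takes $n-j$ bilinear evaluations. Write the projection as $h_j\mathbf q_{j+1}$, where $\|\mathbf q_{j+1}\|=1$. For small $\varepsilon$ the vector $\mathbf q_1$ is cyclic for $A$, so $h_j\ne0$. We have performed the reduction of Arnoldi (1951) to Hessenberg form, without finding the upper triangle.

Hyman's recurrence (see Wilkinson (1965, Chap. 7)) now gives any value of $\chi$ with $n$ bilinear evaluations. Put $\mathbf v_n=\mathbf q_n$ and

$$\mathbf v_{j-1}=\mathbf v_j+h_{j-1}^{-1}\bigl(\mathbf q_j^T(zI-A)\mathbf v_j\bigr)\mathbf q_{j-1}\qquad(j=n,\dots,2).$$

Then $(zI-A)\mathbf v_1$ is a multiple of $\mathbf q_1$, and Cramer's rule gives

$$\chi(z)=h_1\cdots h_{n-1}\,\mathbf q_1^T(zI-A)\mathbf v_1.$$

It remains to solve one equation, for which we use interpolation in the usual way (compare Brent, Winograd and Wolfe (1973) and Kung and Traub (1974)).

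**THEOREM 1.** *If $A_0$ has a cyclic vector and $k\ge1$, then $\lambda_1(A)$ can be approximated with order at least $2^k$ using $\frac12n(n+2k-1)$ bilinear evaluations.*

*Proof.* Write $\lambda=\lambda_1(A)$ and $z_1=\lambda_1(A_0)$, so $z_1-\lambda=O(\varepsilon)$. Let $g_i$, of degree less than $i$, interpolate $g=\chi-\chi_0$ at $z_1,\dots,z_i$. The coefficients of $g$ are $O(\varepsilon)$, and by Newton's interpolation formula so are those of $g_i$. Hence $\chi_0+g_i$ has a unique zero $z_{i+1}$ near $z_1$, and its derivative is bounded away from zero in that neighbourhood. If $z_{i+1}$ repeats an earlier point, it equals $\lambda$ and we stop. In any case,

$$|z_{i+1}-\lambda|=O(|g(\lambda)-g_i(\lambda)|)=O\Bigl(\varepsilon\prod_{j\le i}|z_j-\lambda|\Bigr).$$

By induction this is $O(\varepsilon^{2^i})$. Finding $z_{k+1}$ takes $k$ values of $\chi$. ∎

If $n$ evaluations count as one unit of work, the logarithm of the order per unit of work is at least $2k\log2/(n+2k-1)$. With $k=\lfloor n/4\rfloor$ this tends to $\frac13\log2$, while the efficiency calculated by Brent for the best $T_k$ is asymptotic to $2(\log n)/n$. Of course, we have used bilinear evaluations and a knowledge of $A_0$, neither of which $T_k$ requires.

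Continuing until $\chi$ is determined, at $n$ evaluations for each value, would cost more than reading $A$. The methods of the next section spend more on preparation, so that each value of $\chi$ costs only one evaluation.

## 3. A class of exact methods

For $1\le r\le n-2$, method $H_r$ is as follows. It needs no initial approximation.

1. Take any unit vector $\mathbf q_1$. For $j=1,\dots,r$, evaluate all $n$ components of $A\mathbf q_j$, and choose a unit vector $\mathbf q_{j+1}$, orthogonal to its predecessors, with $A\mathbf q_j\in\operatorname{span}(\mathbf q_1,\dots,\mathbf q_{j+1})$. Complete these vectors to an orthogonal matrix $Q$.

2. Evaluate $\mathbf q_i^TA\mathbf q_j$ for $i\ge r+2$ and $j\ge r+1$. Then
$$Q^T(zI-A)Q=\begin{pmatrix}M(z)&R(z)\\0&N(z)\end{pmatrix}, \tag{3}$$
where $M$ is $(r+1)\times r$ and $N$ is $(n-r-1)\times(n-r)$. The blocks $M$ and $N$ are known, but $R$ is not.

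3. Define the polynomial vectors $\mathbf a(z)$ and $\mathbf b(z)$ by the identities
$$\mathbf a^T\boldsymbol\xi=\det\begin{pmatrix}M&\boldsymbol\xi\end{pmatrix},\qquad \boldsymbol\eta^T\mathbf b=\det\begin{pmatrix}\boldsymbol\eta^T\\N\end{pmatrix}.$$

4. Choose $n$ distinct real points, including every real point at which $\mathbf b(z)=\mathbf 0$. At each point find
$$\chi(z)=\mathbf a(z)^TR(z)\mathbf b(z). \tag{4}$$
This takes one bilinear evaluation, or none if $\mathbf b(z)=\mathbf 0$. Recover the monic polynomial $\chi$ by interpolation.

Splitting a matrix at an off-diagonal block of rank one is familiar from divide-and-conquer methods; see Dongarra and Sidani (1993). Its use here is that most of the opposite block need never be found.

**THEOREM 2.** *For every real $A$, method $H_r$ finds $\chi$ with at most $n^2-r(n-1-r)$ bilinear evaluations. It can be continued to find eigenvectors for any $p$ simple real eigenvalues, with at most $n^2-r(n-1-p-r)$ evaluations in all. Consequently $W(n,p)$ bilinear evaluations suffice for $\Phi_p$.*

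*Proof.* In a nonzero term of the determinant of (3), the first $r$ columns use $r$ of the first $r+1$ rows. The term therefore contains exactly one element of $R$. The cofactor of the $(i,j)$ element of $R$ is $a_ib_j$, which proves (4). Since $b_1(z)$ is monic of degree $n-r-1$, the points in step 4 exist. The number of evaluations is at most

$$rn+(n-r-1)(n-r)+n=n^2-r(n-1-r).$$

Let $\lambda$ be a simple real eigenvalue, and evaluate all polynomials at $\lambda$. We need a nonzero solution of

$$M\boldsymbol\xi+R\boldsymbol\eta=\mathbf 0,\qquad N\boldsymbol\eta=\mathbf 0.$$

If $\mathbf a=\mathbf 0$, take $\boldsymbol\eta=\mathbf 0$ and a null vector $\boldsymbol\xi$ of $M$. Otherwise the range of $M$ is $\mathbf a^\perp$, and it is enough to find $\boldsymbol\eta\ne\mathbf 0$ with $N\boldsymbol\eta=\mathbf 0$ and $\mathbf a^TR\boldsymbol\eta=0$. Indeed, $R\boldsymbol\eta$ then lies in a known space of dimension $r$, so $r$ evaluations determine it, and we can solve for $\boldsymbol\xi$.

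If $\mathbf b\ne\mathbf 0$, take $\boldsymbol\eta=\mathbf b$. If $\mathbf b=\mathbf 0$, differentiation of $N(z)\mathbf b(z)=\mathbf 0$ and of (4) gives

$$N\mathbf b'=\mathbf 0,\qquad \mathbf a^TR\mathbf b'=\chi'(\lambda)\ne0.$$

In this case $N$ has a null vector $\boldsymbol\eta_0$ independent of $\mathbf b'$. Spend the evaluation which was saved at $z=\lambda$ in step 4 on $\mathbf a^TR\boldsymbol\eta_0$, and take

$$\boldsymbol\eta=\boldsymbol\eta_0-\frac{\mathbf a^TR\boldsymbol\eta_0}{\chi'(\lambda)}\,\mathbf b'.$$

Thus each eigenvector adds at most $r$ to the bound. Finally choose $r=\lfloor(n-1-p)/2\rfloor$. If this is zero, then $W(n,p)=n^2$ and we read the whole matrix. ∎

## 4. Lower bound theorems

Throughout this section $n\ge5$. The ball $\Omega_\varepsilon$ may be arbitrarily small.

**THEOREM 3.** *If $n\ge5$ and $0\le p\le n-2$, every exact method for $\Phi_p$ makes at least $W(n,p)$ linear evaluations on some matrix in $\Omega_\varepsilon$.*

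**THEOREM 4.** *Let $n\ge5$.*

(a) *An exact method for $\Phi_0$ which uses only component evaluations needs $n^2$ of them in the worst case.*

(b) *If $A_0$ is symmetric and $A$ is known to be symmetric, an exact method for $\Phi_0$ needs $\frac12n(n+1)$ linear evaluations in the worst case.*

**THEOREM 5.** *In the setting of Theorem 3, 4(a) or 4(b), let $w$ be less than the stated bound.*

(a) *There are constants $c>0$ and $\rho<\infty$ such that, for all small $\varepsilon$, every method using at most $w$ evaluations has worst error at least $c\varepsilon^\rho$.*

(b) *A method with Borel measurable rules which uses at most $w$ evaluations gives the exact answer only on a set of measure zero.*

The constants in Theorem 5(a) may depend on $n$ and on the problem, but not on the method. By Fubini's theorem, part (b) shows that randomization does not help: for almost every $A$, the probability of an exact answer is zero.

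The plan of the proof is to follow the Galois group of $\chi$ as the evaluations are made. Each evaluation replaces the group by a normal subgroup. Since the alternating group is simple, the group becomes trivial in a single step. Just before that step the eigenvalues are still interchangeable, and this imposes a strong symmetry on the undetermined part of $A$.

This use of simplicity goes back to the insolubility of the quintic; see Doyle and McMullen (1989) for a related argument about iterations. Bounding a space of matrices by a quadratic form which vanishes on it is an idea used by Mathes, Omladič and Radjavi (1991) in proving Gerstenhaber's theorem. We shall have one such form for each eigenvalue.

We first fix some notation. Let $\mathcal M$ be the space of all real matrices, or of all real symmetric matrices in the case of Theorem 4(b). Put $d=\dim\mathcal M$ and $\Omega=\Omega_\varepsilon\cap\mathcal M$.

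Consider a method making at most $w<d$ evaluations $y_t=\langle L_t,A\rangle$. We may project each $L_t$ on $\mathcal M$, omit redundant evaluations, orthogonalize, and add extra evaluations at the end. Hence we assume that there are exactly $w$, with $L_1,\dots,L_w$ orthonormal in $\mathcal M$. For component evaluations these changes can be made so as to preserve the form $L_t=\mathbf e_j\mathbf x^T$.

Let $V_t$ be the flat of matrices in $\mathcal M$ consistent with the first $t$ values. Let $D_t$ be the parallel linear space, which has dimension $d-t$. Let $F_t$ be the algebraic closure in $\mathbb C$ of the field generated by $y_1,\dots,y_t$ and the elements of $L_1,\dots,L_{t+1}$, omitting $L_{w+1}$ when $t=w$. Each $F_t$ is countable.

Call a run of the method *generic* if $V_w$ meets $\Omega$ and $y_t\notin F_{t-1}$ for $t=1,\dots,w$. Generic runs exist, because $\langle L_t,\cdot\rangle$ takes an interval of values on $V_{t-1}\cap\Omega$. Fix such a run. For $1\le t\le w$, every $A\in V_t$ can be written

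$$A=A'+y_tB+\sum_{a=1}^{d-t}s_aC_a. \tag{5}$$

Here $A'$, $B$ and the $C_a$ are real matrices over $F_{t-1}$, depending on $t$, and the $C_a$ form a basis of $D_t$. Note that $F_{t-1}(A)=F_{t-1}(y_t,\mathbf s)$ and $F_t(A)=F_t(\mathbf s)$.

By countability we can choose $A\in V_w\cap\Omega$ whose $d-w$ parameters are algebraically independent over $F_w$. This $A$ is fixed in Lemmas 1 to 3. We write $\mathfrak S_n$ and $\mathfrak A_n$ for the symmetric and alternating groups.

**LEMMA 1.** *For each $t$, the parameters $s_a$ in (5) are algebraically independent over $F_t$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are distinct. If $G_t\subseteq\mathfrak S_n$ is the Galois group of $\chi$ over $F_t(A)$, then $G_0=\mathfrak S_n$, and $G_t$ is normal in $G_{t-1}$.*

*Proof.* The first assertion holds for $t=w$. If it holds for $t$, then $y_t$ and the $s_a$ are algebraically independent over $F_{t-1}$. Thus $F_{t-1}(A)$ has transcendence degree $d-t+1$ over $F_{t-1}$, which gives the assertion for $t-1$. At the last step we find that the $d$ coordinates of $A$ are algebraically independent over $F_0$. In particular, the discriminant of $\chi$ is nonzero.

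Over the algebraically closed field $F_0$, consider the variety of pairs consisting of a matrix with distinct eigenvalues and an ordering of those eigenvalues. It is the image of the product of $GL_n$ with the variety of diagonal matrices having distinct diagonal elements, so it is irreducible. In the symmetric case the same holds with $SO_n$ in place of $GL_n$. It covers the space of matrices with degree $n!$, so $G_0=\mathfrak S_n$.

Let $F'\subseteq F_t$ be the algebraic closure of $F_{t-1}(y_t)$. The extension $F'(\mathbf s)$ of $F_{t-1}(y_t,\mathbf s)$ is Galois. Hence the group of $\chi$ over $F'(\mathbf s)$ is normal in $G_{t-1}$.

A polynomial in several variables which is irreducible over an algebraically closed field remains so over every larger field. By Gauss's lemma, a polynomial irreducible over $F'(\mathbf s)$ therefore remains so over $F_t(\mathbf s)$. Applying this to the minimal polynomial of a primitive element of the splitting field, we see that the group of $\chi$ over $F'(\mathbf s)$ equals $G_t$. ∎

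**LEMMA 2.** *Suppose that some number is an eigenvalue of every matrix in $V_w\cap\Omega$. Then there is a $t$, with $1\le t\le w$, such that $G_{t-1}\supseteq\mathfrak A_n$ and*

$$\det(zI-A'-\eta B-C)=\det\bigl((z-\tfrac1n\operatorname{tr}C)I-A'-\eta B\bigr) \tag{6}$$

*for all complex $z,\eta$ and all $C$ in the complex span of $D_t$. Moreover, every $C\in D_w$ has trace zero, and $A+\delta C$ has the same eigenvalues as $A$ for all $\delta$.*

*Proof.* Some matrix in $V_w\cap\Omega$ has its elements in $F_w$, so the common eigenvalue lies in $F_w$. Thus $G_w$ has a fixed point. Let $t$ be the first index for which $G_t$ does not contain $\mathfrak A_n$. Since $n\ge5$, the only normal subgroup of $\mathfrak S_n$ or $\mathfrak A_n$ not containing $\mathfrak A_n$ is trivial. By Lemma 1, $G_t$ is trivial.

With $F'$ as in the last proof, it follows that each $\lambda_i$ lies in $F'(\mathbf s)$. Being integral over $F'[\mathbf s]$, it is a polynomial in $\mathbf s$. The factorization of $\chi$ is an identity in $\mathbf s$, so these polynomials give the eigenvalues of (5) for all complex values of the parameters. The eigenvalues are $O(1+\|\mathbf s\|)$, so

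$$\lambda_i=\alpha_i+\sum_a\mu_{ia}s_a,\qquad \alpha_i,\mu_{ia}\in F'. \tag{7}$$

Letting one parameter tend to infinity shows that $\mu_{ia}$ is an eigenvalue of $C_a$. Hence $\mu_{ia}\in F_{t-1}$.

An automorphism $\sigma\in G_{t-1}$ therefore fixes the sum in (7). It takes $\alpha_i$, which is algebraic over $F_{t-1}(y_t)$, to another element of $F'$. Comparing coefficients in $\sigma(\lambda_i)=\lambda_{\sigma i}$ gives $\mu_{\sigma i,a}=\mu_{ia}$. Since $G_{t-1}$ is transitive, $\mu_{ia}=\frac1n\operatorname{tr}C_a$ for all $i$.

This proves (6) for $\eta=y_t$. Both sides are polynomials over $F_{t-1}$ in $z$, $\eta$ and the coordinates of $C$. Since $y_t$ is transcendental over $F_{t-1}$, the identity holds for all $\eta$.

Finally, let $C\in D_w\subseteq D_t$. By (6), the eigenvalues of $A+\delta C$ are $\lambda_i+\frac\delta n\operatorname{tr}C$. They include a fixed number for all small real $\delta$, so $\operatorname{tr}C=0$. ∎

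We now isolate the properties of $D_t$ which will be used. Let $K$ be a subfield of $\mathbb C$, and let $E$ be a linear space of $m\times m$ matrices over $K$ with zero diagonal, where $m\ge2$. The *$i$th cross* of a matrix $C$ is the vector

$$\bigl((c_{ij},c_{ji})\bigr)_{j\ne i}\in K^{2m-2}.$$

Let $X_i$ be the space of $i$th crosses of members of $E$. We call $E$ *admissible* if the following three conditions hold.

(i) A group of automorphisms of $K$ acts on the indices, and $E$ is invariant under each map $C\mapsto C^\sigma$, where $(C^\sigma)_{\sigma i,\sigma j}=\sigma(c_{ij})$. For each $k$, the group is transitive on the pairs $(i,J)$ in which $J$ is a set of $k$ indices and $i\notin J$.

(ii) There are nonzero $\gamma_{ij}\in K$ such that $\sum_{j\ne i}\gamma_{ij}c_{ij}c_{ji}=0$ for every $i$ and every $C\in E$.

(iii) $\dim X_i\le m-2$ for every $i$.

The maps in (i) are semilinear, so they preserve dimensions. The required transitivity holds for $\mathfrak S_m$. It also holds for $\mathfrak A_m$ when $m\ge4$, since then some transposition fixes $(i,J)$. We shall twice use the fact that a subspace on which a nondegenerate quadratic form vanishes has at most half the dimension of the whole space.

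**LEMMA 3.** *With the assumptions and notation of Lemma 2, let $K$ be the splitting field of $\chi$ over $F_{t-1}(A)$. Let the columns of $S$ be the eigenvectors of $A$, each scaled so that its first nonzero component is $1$. Then*

$$E=\{S^{-1}CS:\ C\in\operatorname{span}_K(C_1,\dots,C_{d-t}),\ \operatorname{tr}C=0\}$$

*is admissible, with $m=n$ and group $G_{t-1}$.*

*Proof.* The group fixes each $C_a$. It permutes the columns of $S$, and the rows of $S^{-1}$, as it permutes the eigenvalues. This gives (i).

Write $\hat Z=S^{-1}ZS$. The perturbation series for a simple eigenvalue (Wilkinson (1965, Chap. 2)) is

$$\lambda_i(A+\delta Z)=\lambda_i+\delta\hat z_{ii}+\delta^2\Gamma_i(\hat Z)+O(\delta^3),\qquad \Gamma_i(\hat Z)=\sum_{j\ne i}\frac{\hat z_{ij}\hat z_{ji}}{\lambda_i-\lambda_j}. \tag{8}$$

If $\hat C\in E$, then (6) shows that $A+\delta(\beta B+C)$ and $A+\delta\beta B$ have the same eigenvalues. Hence $\hat c_{ii}=0$ and

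$$\Gamma_i(\beta\hat B+\hat C)=\beta^2\Gamma_i(\hat B)\quad\text{for all }\beta. \tag{9}$$

Taking $\beta=0$ gives (ii).

We claim that $\Gamma_i(\hat B)\ne0$. The number $\alpha_i$ in (7) is a simple zero of $\det(zI-A'-y_tB)$. By (6), (8) and implicit differentiation,

$$2\Gamma_i(\hat B)=\partial^2\alpha_i,$$

where $\partial$ is the extension to $F'$ of differentiation with respect to $y_t$ on $F_{t-1}(y_t)$. The constants of $\partial$ are the elements of $F_{t-1}$. If $\partial^2\alpha_i=0$, then $\alpha_i\in F_{t-1}+y_tF_{t-1}$, and so $\lambda_i\in F_{t-1}(A)$. This contradicts the transitivity of $G_{t-1}$ and proves the claim.

Regard $\Gamma_i$ as a nondegenerate quadratic form on $K^{2n-2}$. By (9), it vanishes on $X_i$, and $X_i$ is orthogonal to the $i$th cross of $\hat B$. By the claim, the orthogonal complement of that cross is nondegenerate of dimension $2n-3$. Thus $\dim X_i\le n-2$. ∎

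**LEMMA 4.** *An admissible space of $m\times m$ matrices has dimension at most $\lfloor(m-1)^2/4\rfloor$.*

*Proof.* For $i\notin J$ and $|J|=k$, let $g(k)$ be the rank on $E$ of the map

$$C\mapsto\bigl((c_{ij},c_{ji})\bigr)_{j\in J}.$$

By (i), this depends only on $k$. We have $g(0)=0$ and $g(m-1)=\tau$, where $\tau=\dim X_i\le m-2$. The increments $g(k+1)-g(k)$ lie in $\{0,1,2\}$, and they are nonincreasing because rank is submodular.

Let $E_k$ consist of the members of $E$ whose first $k$ rows and first $k$ columns vanish. Thus $E_0=E$ and $E_{m-1}=0$. Taking the $(k+1)$st cross embeds $E_k/E_{k+1}$ in the subspace of $X_{k+1}$ on which the first $k$ pairs vanish. Hence

$$\dim(E_k/E_{k+1})\le\tau-g(k). \tag{10}$$

We shall prove that

$$\dim(E_k/E_{k+1})\le\max(0,\,m-2-2k). \tag{11}$$

The right sides sum to $\lfloor(m-1)^2/4\rfloor$, so this is sufficient.

Let $l$ be the largest integer with $g(l)=2l$. If $k\le l$, or if $g(k)=\tau$, then (11) follows from (10). Suppose therefore that $k>l$ and $g(k)<\tau$. All increments of $g$ between $l$ and $k+1$ then equal $1$. In particular,

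$$g(l+1)=2l+1,\qquad g(l+2)=2l+2,\qquad g(k)=l+k. \tag{12}$$

Fix $i$. By a *relation on $J$* we mean a family $(\theta_j)_{j\in J}$ of linear forms on $K^2$ such that

$$\sum_{j\in J}\theta_j(c_{ij},c_{ji})=0\quad\text{for all }C\in E.$$

The relations on $J$ form a space of dimension $2|J|-g(|J|)$. This dimension is $0$, $1$, $2$ when $|J|$ is $l$, $l+1$, $l+2$ respectively. Each set of size $l+1$ thus carries a nonzero relation, unique up to a factor, and none of its components $\theta_j$ is zero.

We next show that, up to a factor, the component $\theta_j$ does not depend on the set of size $l+1$ containing $j$. Suppose two such sets have a union $J'$ of size $l+2$. The relations on $J'$ form a plane. This plane contains a nonzero relation on $J'\setminus\{j\}$, whose $j$th component is zero. The $j$th components of relations on $J'$ therefore span at most a line. Any two sets of size $l+1$ containing $j$ are joined by a sequence of such exchanges, so the assertion follows.

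We obtain nonzero forms $\theta_{ij}$ in the variables $c_{ij},c_{ji}$, each determined by $E$ up to a factor, with the following property:

$$\text{for fixed }i,\text{ if }l\text{ of the }\theta_{ij}\text{ vanish at }C\in E,\text{ then all of them do.} \tag{13}$$

The group in (i) carries relations to relations and is transitive on ordered pairs of distinct indices. Hence either every $\theta_{ij}$ is a multiple of $c_{ij}$, or every $\theta_{ij}$ is a multiple of $c_{ji}$, or every $\theta_{ij}$ involves both variables.

In the first two cases, let $C\in E_k$ and $i>k$. Then $\theta_{ij}$ vanishes at $C$ for $j\le k$, and hence for all $j$, by (13). Thus every row of $C$ vanishes, or every column does. It follows that $E_k=0$, and (11) holds.

In the third case we may write $\theta_{ij}=c_{ji}-\nu_{ij}c_{ij}$ with $\nu_{ij}\ne0$. By (13), the subspace of $X_i$ on which all these forms vanish has dimension at least $\tau-l$. The coordinates $(c_{ij})_{j\ne i}$ embed it in $K^{m-1}$. By (ii), the nondegenerate form $\sum_{j\ne i}\gamma_{ij}\nu_{ij}c_{ij}^2$ vanishes on its image. Therefore

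$$2(\tau-l)\le m-1.$$

Put $h=\tau-g(k)$, so $h\ge1$. By (12), $h=\tau-l-k$, and hence

$$h\le2h-1\le m-2-2k.$$

With (10), this proves (11). ∎

**LEMMA 5.** *Let $E$ be the space of Lemma 3, and let $0\le p\le n-2$. The subspace $E^{(p)}$ of matrices whose first $p$ columns vanish has dimension at most $\lfloor(n-1-p)^2/4\rfloor$.*

*Proof.* Let $U_p$ be the space of trailing $(n-p)\times(n-p)$ blocks of members of $E^{(p)}$. We show by induction that $U_p$ is admissible and that the map $E^{(p)}\to U_p$ is injective. The result then follows from Lemma 4. The case $p=0$ is Lemma 3.

Condition (i) holds for every $U_p$, using the subgroup which preserves the set $\{1,\dots,p\}$. On the remaining indices this subgroup induces at least $\mathfrak A_{n-p}$ if $p\le1$, in which case $n-p\ge4$. It induces $\mathfrak S_{n-p}$ if $p\ge2$.

For the other assertions, let $U$ be any admissible space of size $m\ge3$. Take its members with zero first column, and delete their first row and column. Condition (ii) is preserved, since the deleted terms are zero.

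If $U\ne0$, then (i) shows that the coordinate $c_{i1}$ is not identically zero on $X_i$ for $i>1$. The new spaces of crosses therefore have dimension at most $m-3$, which is (iii). The same bound is trivial if $U=0$.

To see that the deletion is injective, suppose that $C\in U$ is zero outside its first row and that $c_{1j}\ne0$. Choose $\sigma$ interchanging $1$ and $j$. Then $C^\sigma$ is zero outside row $j$. Condition (ii) for $C+C^\sigma$, with $i=1$, reads

$$\gamma_{1j}\,c_{1j}\,\sigma(c_{1j})=0,$$

which is impossible.

Apply this construction to $U=U_p$, where $p\le n-3$. The resulting space contains $U_{p+1}$, and conditions (ii) and (iii) pass to subspaces. Also, the map $E^{(p+1)}\to U_{p+1}$ is a composition of two injections. This completes the induction. ∎

*Proof of Theorem 3.* Suppose that $\Phi_p$ is constant on $V_w\cap\Omega$ for some generic run, as it must be if the method is exact. Let $C\in D_w$. By Lemma 2, $C$ is a member of $D_t$ with trace zero, and $A+\delta C$ has the same eigenvalues as $A$. For small $\delta$ it also has the same eigenvectors $\mathbf x_1,\dots,\mathbf x_p$. Hence the first $p$ columns of $S^{-1}CS$ vanish.

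These linear conditions on $C$ have coefficients in $K$, so their solution space has the same dimension over $\mathbb C$ as over $K$. By Lemma 5,

$$n^2-w=\dim D_w\le\left\lfloor\frac{(n-1-p)^2}{4}\right\rfloor.\qquad∎$$

*Proof of Theorem 4.* Suppose that $w<d$ and that $\Phi_0$ is constant on $V_w\cap\Omega$ for some generic run.

In case (a), each evaluation constrains a single row. Hence $D_w$ contains a matrix $C=\mathbf e_j\mathbf c^T\ne0$. By Lemma 2 and (8),

$$(\mathbf u_i^T\mathbf e_j)(\mathbf c^T\mathbf v_i)=0\qquad(i=1,\dots,n),$$

where $\mathbf u_i$ and $\mathbf v_i$ are the left and right eigenvectors of $A$. The elements of $A$ are algebraically independent, so $\mathbf e_j$ is a cyclic vector, and no $\mathbf u_i^T\mathbf e_j$ is zero. Since the $\mathbf v_i$ form a basis, $\mathbf c=\mathbf 0$, a contradiction.

In case (b), take a nonzero $C\in D_w$. By Lemma 2, $\operatorname{tr}\bigl((A+\delta C)^2\bigr)$ is independent of $\delta$. Thus $\operatorname{tr}(C^2)=0$, which is impossible for a nonzero real symmetric matrix. ∎

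*Proof of Theorem 5.* Write $\Phi$ for the function to be found.

(a) Consider histories $\mathcal H=(L_1,y_1,\dots,L_t,y_t)$ in which the $L_i$ are orthonormal and of the permitted kind. For $t=w$, let $\Delta_w(\mathcal H)$ be the diameter of $\Phi(V_w\cap\Omega)$, taken as zero if this set is empty. Working backwards, define

$$\Delta_{t-1}(\mathcal H)=\inf_L\,\sup_y\,\Delta_t(\mathcal H,L,y). \tag{14}$$

By choosing each answer $y$ to approach the supremum, we see that every method has worst error at least $\Delta_0/2$.

The function $\Delta_w$ is lower semicontinuous. Indeed, if a history is changed slightly, any two points of $V_w\cap\Omega$ project to nearby points of the new flat, and these still lie in the open set $\Omega$. Taking a supremum preserves lower semicontinuity. The permitted pairs $(\mathcal H,L)$ form a closed set, with $L$ on the unit sphere. By compactness and induction, each infimum in (14) is attained and each $\Delta_t$ is lower semicontinuous.

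If $\Delta_0=0$, choosing a minimizing $L$ at each step would give an exact method. Theorems 3 and 4 therefore show that $\Delta_0>0$ for all small $\varepsilon$.

The graph of $\Phi$ near $A_0$ is semialgebraic. By the Tarski–Seidenberg theorem, suprema and infima of bounded semialgebraic families are semialgebraic, so $\Delta_0$ is a semialgebraic function of $\varepsilon$. By its Puiseux expansion, a positive semialgebraic function is asymptotic to $c'\varepsilon^\rho$ as $\varepsilon\to0+$, with $c'>0$ and $\rho$ rational. (For these facts see Bochnak, Coste and Roy (1998).) This proves (a).

(b) The two preceding proofs show that $\Phi$ is nonconstant on $V_w\cap\Omega$ for every generic run. Let the input be uniformly distributed in $\Omega$. By Fubini's theorem and induction, its conditional distribution given $y_1,\dots,y_{t-1}$ is uniform on $V_{t-1}\cap\Omega$. Thus $y_t$ has a conditional density, and almost surely avoids the countable set $F_{t-1}$.

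Almost every run is therefore generic. On the convex set $V_w\cap\Omega$, the nonconstant analytic function $\Phi$ equals the method's answer only on a set of measure zero. ∎

## 5. A comparison of the counts

Table 1 compares the number of evaluations used by Brent's method $T_1$ to solve a linear system with the least numbers needed for the eigenvalue problem. The last three columns are exact, by Theorems 2 to 4.

**Table 1.** *Evaluations for an exact solution*

| $n$ | Linear system, by $T_1$ | Eigenvalue, $W(n,0)$ | Eigenpair, $W(n,1)$ | Eigenvalue, components only |
|---:|---:|---:|---:|---:|
| 5 | 20 | 21 | 23 | 25 |
| 6 | 27 | 30 | 32 | 36 |
| 10 | 65 | 80 | 84 | 100 |
| 20 | 230 | 310 | 319 | 400 |
| 50 | 1325 | 1900 | 1924 | 2500 |
| 100 | 5150 | 7550 | 7599 | 10000 |
| 1000 | 501500 | 750500 | 750999 | 1000000 |

Compared with reading the matrix, Brent's device gains a factor tending to $2$ for linear equations. For an eigenvalue it gains nothing as long as only the unknowns may be rotated. If the equations may also be rotated, the best factor tends to $4/3$, and more general linear evaluations do not raise it.

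If a fraction $\theta$ of the eigenvectors is wanted, so that $p/n\to\theta$, then

$$W(n,p)/n^2\to1-\tfrac14(1-\theta)^2.$$

## 6. Some extensions and open questions

For $p=0$, the proof of Theorem 3 uses only the hypothesis of Lemma 2. The bound $W(n,0)$ therefore also holds, for $n\ge5$, if a method may return any eigenvalue it chooses, real or complex. Since Theorem 3 is local, it applies to the Perron root of a positive matrix as well.

Our results concern the information needed about $A$. A bilinear evaluation of a stored dense matrix takes about $n^2$ multiplications, so the methods $H_r$ save no arithmetic in that situation. We make no claim about their numerical stability.

The lower bounds leave the cases $n\le4$ untreated. Another question is the best order for a number $w$ of evaluations between $n^2/2$ and $W(n,0)$. When $A_0$ has a cyclic vector, Theorem 1 shows that this order is at least $2^{\lfloor w/n-(n-1)/2\rfloor}$. Theorem 5 shows that it is finite, but gives no useful numerical upper bound. It would also be interesting to find the analogue of (2) for $A\mathbf x=\lambda B\mathbf x$ when both matrices are unknown.
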